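\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\est}[1]{\hat\nabla^{(#1)}}

\title{The Memory Required for Consistent Sequential Monte Carlo Gradients in Inclusive KL Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SMC-Wake trains an amortized encoder by pooling $M$ independent sequential Monte Carlo runs into an estimate of the gradient of the inclusive KL divergence. Its strongly consistent estimators store at least $M$ particles per observation, and their analysis assumes a bounded score function. We determine how much memory is needed. Call an estimator \emph{faithful} if its conditional mean given the runs is the fully pooled estimator. For every atomless posterior, a faithful estimator with $r_M$ particles can be strongly consistent for all bounded scores if and only if $r_M=\Omega(\log\log M)$. The exact condition is $r_M=\Omega((\log M)^{1/(p-1)})$ for scores with $p>1$ moments, and $r_M=M^{\Omega(1)}$ for integrable scores. One-pass algorithms attain these thresholds. For a prescribed encoder family, we also give a faithful one-pass estimator with $4r$ particles whose added mean squared error is at most the worst-case error of the best offline $r$-particle estimator. For smooth encoders, it retains the limiting distribution of the pooled estimator with sublinear memory.
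\end{abstract}

\section{INTRODUCTION}

Fitting an encoder $q_\phi(z\mid x)$ under the inclusive KL divergence requires posterior expectations of its score function. The SMC-Wake method of McNamara, Loper and Regier (2024) estimates them from repeated runs of a likelihood-tempered sequential Monte Carlo (LT-SMC) sampler with a fixed number $K$ of particles. Their main result, Proposition~3 of that paper, concerns bounded scores and three estimators built from $M$ runs. Two are strongly consistent and store $MK$ and $M$ particles, respectively. The third stores $K$ particles and is asymptotically unbiased, but it is not consistent.

Particles must be stored because the score changes whenever $\phi$ does, and the cost is paid for every observation in the training set. Ignoring most of the runs would save memory, but it would also give up the bias reduction for which the runs were made. We therefore ask how few particles suffice when every run must keep its full weight on average.

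We prove a lower bound on this number (Section~\ref{sec:barrier}) and construct one-pass estimators that match it (Section~\ref{sec:method}). Under the hypotheses of McNamara et al., memory falls from order $M$ to order $\log\log M$, with the same bias and with strong consistency intact. We also remove the boundedness assumption and find the exact threshold for every $L^p$ class. We then consider accuracy, and give an estimator whose memory is within a factor of four of the worst-case optimum for each encoder family (Section~\ref{sec:known}). Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:examples} gives examples.

\section{BACKGROUND}

\subsection{The inclusive KL gradient}

Fix an observation $x$. Averaging over a finite dataset preserves the consistency statements below. Let $\pi$ be the posterior on a Borel set $\mathcal Z\subseteq\mathbb R^D$, and let $C\in(0,\infty)$ be the evidence. We write $\nu g=\int g\,d\nu$ and use $|\cdot|$ for the Euclidean norm. For $\phi$ in a Euclidean parameter set $\Phi$, the quantity of interest is
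\[
\mu(\phi)=\pi f_\phi,\qquad f_\phi(z)=-\nabla_\phi\log q_\phi(z\mid x).
\]
We call the measurable function $f_\phi$ the score.

\subsection{Pooling SMC samplers}

Run $m$ of LT-SMC returns an evidence estimate $\hat C_m$ and particles $z_m^{1:K}$ with normalized weights $w_m^{1:K}$. Put
\[
\Gamma_m=\hat C_m\sum_{k=1}^K w_m^k\delta_{z_m^k},\qquad
S_M=\sum_{m\le M}\Gamma_m,\qquad W_M=\sum_{m\le M}\hat C_m .
\]
As in McNamara et al., the runs are independent with a common fixed temperature schedule, and $\hat C_m>0$. The only other property we use is
\begin{equation}\label{eq:proper}
\E\,\Gamma_m g=C\,\pi g\qquad\text{for all }g\in L^1(\pi)
\end{equation}
(Del Moral, 2004, Proposition 7.4.1). By the strong law, $S_Mg/M\to C\pi g$ and $W_M/M\to C$ almost surely.

The pooled estimator of McNamara et al.\ is $\est a=S_Mf_\phi/W_M$. Their estimator $\est b$ first replaces each run by one resampled particle, and their estimator $\est c$ is $M\Gamma_Mf_\phi/W_M$.

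From now on we number the particles of all runs consecutively. Particle $i$ has location $z_i$ and \emph{input weight} $b_i$, its coefficient $\hat C_mw_m^k$ in $\Gamma_m$. The $\sigma$-field generated by all the runs is $\cR$.

\section{A MEMORY BARRIER}\label{sec:barrier}

A \emph{budget} is a nondecreasing sequence of integers $r_M\ge2$. A \emph{faithful scheme} with this budget is a sequence of random probability measures $P_M=\sum_i\alpha_{M,i}\delta_{z_i}$ on the particles of the first $M$ runs, such that at most $r_M$ coefficients are nonzero and
\[
\E[\alpha_{M,i}\mid\cR]=b_i/W_M .
\]
Its gradient estimator $P_Mf_\phi$ has conditional mean $\est a$ for every $\phi$, so compression adds no bias. Both $\est a$ and $\est b$ are faithful. Some requirement of this kind is needed, because otherwise one could obtain consistency from any $r_M\to\infty$ by using only the first $r_M$ runs.

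For $1\le p\le\infty$, consider the growth condition
\[
(\mathrm R_p):\qquad
\begin{cases}
\liminf_M r_M/\log\log M>0, & p=\infty,\\[2pt]
\liminf_M r_M/(\log M)^{1/(p-1)}>0, & 1<p<\infty,\\[2pt]
\liminf_M \log r_M/\log M>0, & p=1.
\end{cases}
\]

\begin{proposition}\label{prop:lower}
Suppose that $\pi$ is atomless and that the budget violates $(\mathrm R_p)$. For every faithful scheme there is a one-parameter encoder family, with all scores in $L^p(\pi)$, for which $P_Mf_0$ does not converge almost surely to $\mu(0)$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The scheme may know $\pi$ and may reread old runs. Faithfulness nevertheless forces it to replace most of its mass each time $M$ grows by a large constant factor. It thus has about $\log M$ opportunities to hold an unrepresentative set of particles.

\section{RESERVOIR SMC-WAKE}\label{sec:method}

We introduce three faithful estimators, each of which reads every run once. Table~\ref{tab:est} compares them with the original ones. Memory means the number of weighted particles retained per observation between runs. Temporary workspace can be shared among observations.

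\begin{table}[ht]
\centering
\caption{Gradient estimators after $M$ runs. The first three are due to McNamara et al.}
\label{tab:est}
\begin{tabular}{lll}
\toprule
Label & Order of memory & Guarantee\\
\midrule
$\est a$, $\est b$ & $MK$, $M$ & strongly consistent\\
$\est c$ & $K$ & asymptotically unbiased\\
\midrule
$\est d$ & $\log\log M$ & strongly consistent for bounded scores\\
$\est d$ & $(\log M)^{1/(p-1)}$ & strongly consistent for $L^p$ scores, $1<p<\infty$\\
$\est e$ & $M^\gamma$, any $\gamma\in(0,1]$ & strongly consistent for integrable scores\\
$\est\star$ & $r$ & worst-case optimal up to a factor $4$ in $r$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our reduction subroutine}\label{sec:sub}

We maintain a reservoir of particles with current weights $a_i>0$. Given a cap $c$, a particle is \emph{light} if $0<a_i<c$. A \emph{move} is a random change $\Delta$ of the light weights that has conditional mean zero, preserves their sum, keeps them in $[0,c]$, and sends at least one of them to $0$ or $c$.

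\medskip
\noindent\textbf{Algorithm 1.} Start with an empty reservoir. For $m=1,2,\dots$:
\begin{enumerate}
\item Run LT-SMC and insert its particles of positive weight, with $a_i=b_i$. Set the cap to $c_m=2W_m/r_m$.
\item While more than $r_m$ particles remain, make a move and delete the particles of weight zero.
\item Put $A_m=\sum_ia_i\delta_{z_i}$ and estimate $\mu(\phi)$ by $A_mf_\phi/W_m$.
\end{enumerate}

The total weight is $W_m$, so at most $\lfloor r_m/2\rfloor$ particles have weight at least $c_m$. Whenever a move is required, there are therefore at least $\lceil r_m/2\rceil+1$ light particles. Each move reduces their number, so an iteration takes at most $r_m+K$ moves.

\subsection{Consistent gradient estimation}

\paragraph{The estimator $\est d$.}
Fix nested Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal Z$ that together generate its Borel $\sigma$-field, where $\mathcal P_k$ has at most $k$ cells. When a move is required, two light particles $i,l$ share a cell of $\mathcal P_{\lfloor r_m/2\rfloor}$. Take the first such pair, and set $u=\min(a_i+a_l,c_m)$ and $v=a_i+a_l-u$. Replace $(a_i,a_l)$ by $(u,v)$ with probability $(a_i-v)/(u-v)$, and by $(v,u)$ otherwise. This is a pivotal step in the sense of Deville and Till\'e (1998). Algorithm~1 with these moves defines $\est d$.

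\paragraph{The estimator $\est e$.}
For scores with only one moment we use equally weighted slots instead. Fix $\gamma\in(0,1]$, and let $s_m$ be the largest power of two not exceeding $\min(r_m,m^\gamma)$. The first run fills one slot with a draw from $\Gamma_1/\hat C_1$. At run $m\ge2$, replace each slot by $s_m/s_{m-1}$ copies. Then, independently for each slot, overwrite it with probability $\hat C_m/W_m$ by a draw from $\Gamma_m/\hat C_m$. The estimator $\est e$ is the average of $f_\phi$ over the slots.

Neither construction depends on the encoder.

\subsection{Asymptotic analysis}

Our main result shows that the barrier of Proposition~\ref{prop:lower} is attained.

\begin{proposition}\label{prop:main}
The estimators $\est d$ and $\est e$ are faithful for every budget. In particular, they are asymptotically unbiased for bounded scores, even with a constant budget.

Let $1\le p\le\infty$ and assume $(\mathrm R_p)$. If $p>1$, let $\hat\nabla=\est d$. If $p=1$, let $\hat\nabla=\est e$, with $\gamma$ chosen so that $r_M\ge M^\gamma$ for large $M$.
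\begin{enumerate}
\item[(i)] If $|f_\phi|\in L^p(\pi)$, then $\hat\nabla(\phi)\to\mu(\phi)$ almost surely as $M\to\infty$.
\item[(ii)] Suppose that $\Phi_0\subseteq\Phi$ is compact, that $\phi\mapsto f_\phi(z)$ is continuous on $\Phi_0$ for each $z$, and that $\sup_{\phi\in\Phi_0}|f_\phi|\in L^p(\pi)$. Then $\sup_{\phi\in\Phi_0}|\hat\nabla(\phi)-\mu(\phi)|\to0$ almost surely.
\end{enumerate}
Consequently, for any atomless posterior, a faithful scheme that is strongly consistent for all $L^p$ scores exists if and only if $(\mathrm R_p)$ holds.
\end{proposition}

The proof is in Appendix~\ref{app:main}. It needs no moment of $\hat C_m$ beyond the first. Part (ii) covers training iterates that remain in $\Phi_0$, even though they depend on the stored particles.

\subsection{Extension to a known encoder family}\label{sec:known}

At the smallest consistent budgets, convergence can be slow. If the encoder family is known, moves can be chosen to disturb its scores as little as possible. In this subsection, assume that $f_\phi(z)$ is continuous in $\phi$ and $\pi$-integrable in $z$.

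For $\mathbf z\in\mathcal Z^n$, let $G_\phi(\mathbf z)$ be the Gram matrix with entries $\langle f_\phi(z_i),f_\phi(z_l)\rangle$. For $n\ge2$, define
\begin{equation}\label{eq:width}
\mathcal C_n=\{\Sigma\succeq0:\Sigma\mathbf 1=0,\ \tr\Sigma=1\},\qquad
\Lambda_n=\sup_{\mathbf z\in\mathcal Z^n}\ \min_{\Sigma\in\mathcal C_n}\ \sup_{\phi\in\Phi}\tr\big(\Sigma G_\phi(\mathbf z)\big).
\end{equation}
Padding $\Sigma$ with zeros shows that $\Lambda_n\in[0,\infty]$ is nonincreasing. Hence so is
\[
\mathcal E(r)=2\Lambda_{\lceil r/2\rceil+1}/r .
\]

To make a move, take a minimizer $\Sigma$ in \eqref{eq:width} for the $n$ light particles, and write $\Sigma=\sum_l\sigma_lv_lv_l^\top$ with $\sigma_l>0$ and orthonormal $v_l$. Let $a$ be the vector of light weights, and let $t_l^\pm$ be the largest $t$ with $a\pm tv_l\in[0,c_m]^n$. Draw $l$ with probability proportional to $\sigma_l/(t_l^+t_l^-)$. Then take $\Delta=t_l^+v_l$ with probability $t_l^-/(t_l^++t_l^-)$, and $\Delta=-t_l^-v_l$ otherwise. Algorithm~1 with these moves defines $\est\star$.

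\begin{proposition}\label{prop:known}
The estimator $\est\star$ is faithful and has the following properties.
\begin{enumerate}
\item[(i)] With constant budget $r$, for every model, every $M$ and every $\phi$,
\[
\E\big[|\est\star-\est a|^2\,\big|\,\cR\big]\le\mathcal E(r).
\]
Its mean squared error therefore exceeds that of $\est a$ by at most $\mathcal E(r)$.
\item[(ii)] Let $\mathcal E(r_1)<\infty$. If $\sum_j\mathcal E(r_{2^j})<\infty$, then $\est\star$ is strongly consistent for every $\phi$. If $M\mathcal E(r_M)\to0$, then in addition $\sqrt M(\est\star-\est a)\to0$ in probability.
\item[(iii)] Let $r\ge1$ and $0\le\delta<\mathcal E(4r)$. There is a model with a finitely supported prior in which, for any number of runs, every estimator $\hat\nabla(\phi)=\sum_{l\le r}\alpha_lf_\phi(\zeta_l)$ satisfies
\[
\sup_\phi\E|\hat\nabla(\phi)-\mu(\phi)|^2>\delta .
\]
Here the $\zeta_l$ are LT-SMC particles and the $\alpha_l$ are real weights summing to one. They may be chosen offline, with knowledge of the model and the encoder family, but they do not depend on $\phi$.
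\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:known}. By (i) and (iii), working in one pass, staying faithful and keeping the weights positive together cost at most a factor of four in memory, relative to the worst-case optimum.

\section{RELATED WORK}\label{sec:related}

Pooling independent SMC samplers by their evidence estimates predates SMC-Wake; see Dai et al.\ (2022). For bounded scores and square-integrable evidence estimates, the resulting bias is $O(1/M)$ (Agapiou et al., 2017), and every faithful scheme inherits this rate. Cardoso et al.\ (2022), Deligiannidis et al.\ (2024) and Shin et al.\ (2026) reduce or remove self-normalization bias. Our question is the separate one of storage for a changing test function.

The closest work in aim is that of Koppel et al.\ (2021), who compress a stream of importance samples by greedy kernel projections. Their bias bound contains the sum of the compression tolerances, whereas our compression adds no bias.

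The closest work in method is weighted reservoir sampling (Chao, 1982; Cohen, Duffield, Kaplan, Lund and Thorup, 2011), particularly the structure-aware sampling of Cohen, Cormode and Duffield (2011), which also pivots between nearby items. The estimator $\est d$ adapts these ideas to a growing budget, and $\est e$ adapts with-replacement reservoir sampling (Chaudhuri et al., 1999). Our product supermartingale is the negative-correlation argument of Srinivasan (2001). Our lower bound uses the Banach principle and its $L^\infty$ form (Bellow and Jones, 1996). To our knowledge, the necessary and sufficient conditions $(\mathrm R_p)$ are new.

The moves of $\est\star$ draw on the cube method (Deville and Till\'e, 2004) and on walks guided by semidefinite programs (Bansal, 2010). Preserving finitely many moments exactly is classical recombination (Litterer and Lyons, 2012; Hayakawa et al., 2022). Karnin and Liberty (2019) obtain streaming coresets from prescribed discrepancy decay, with logarithmic or iterated-logarithmic overhead. Carrell et al.\ (2025) give low-rank guarantees for kernel thinning, and Wang et al.\ (2026) study streaming space that is independent of the stream length. Guarantees that hold simultaneously over queries control a stronger criterion than the mean squared error at each $\phi$. For the latter criterion, Proposition~\ref{prop:known} gives a single constant for all encoder families and all weighted streams, without a decay assumption.

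\section{EXAMPLES}\label{sec:examples}

\subsection{Gaussian encoders}

A Gaussian encoder has scores that are quadratic in $z$, so the boundedness assumption of McNamara et al.\ generally fails on $\mathbb R^D$. If the posterior has a finite fourth moment, Proposition~\ref{prop:main} applies with $p=2$, and order $\log M$ particles suffice for $\est d$.

\subsection{Smooth encoders}

Suppose that every score is within $\varepsilon$, uniformly in $z$, of a function whose coordinates lie in a fixed $k$-dimensional space $V$. Given $n\ge2k+2$ points, let $\Pi$ project onto the vectors orthogonal to $\mathbf 1$ and to the evaluations of $V$. Then $\tr\Pi\ge n/2$ and $\tr(\Pi G_\phi)\le n\varepsilon^2$, so $\Lambda_n\le2\varepsilon^2$. The explicit matrix $\Pi/\tr\Pi$ can replace the minimizer in the algorithm, with $2\varepsilon^2$ replacing $\Lambda_n$ in the upper bounds.

For scores uniformly bounded in the H\"older space $C^\beta([0,1]^D)$, piecewise polynomials give $\varepsilon=O(k^{-\beta/D})$. Thus $\est\star$ shares any $\sqrt M$ limit law of $\est a$ as soon as
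\[
r_M/M^{D/(D+2\beta)}\to\infty .
\]
If the scores extend to uniformly bounded holomorphic functions on a fixed neighborhood of the cube, polynomials give $\varepsilon=O(e^{-\kappa k^{1/D}})$ for some $\kappa>0$. A large enough multiple of $(\log M)^D$ particles then suffices.

\subsection{Constant memory}

We have $\Lambda_n=0$ exactly when every $n$ points admit a nonzero vector annihilating the constants and all score coordinates. This holds exactly when those functions span a space of dimension less than $n$. By Proposition~\ref{prop:known}, a constant budget reproduces $\est a$ if this span is finite-dimensional, as it is for exponential-family encoders. If the span is infinite-dimensional, every constant budget has positive worst-case error.

\section{DISCUSSION}

Strong consistency does not require the linear memory used in SMC-Wake. Among faithful schemes, its cost is determined by the integrability of the scores. The memory needed for a prescribed accuracy is determined, within a factor of four, by the sequence $\Lambda_n$.

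The two lower bounds have different scopes. Proposition~\ref{prop:lower} holds for each atomless posterior, but chooses the encoder after the scheme. Proposition~\ref{prop:known}(iii) holds for each encoder family, but chooses the model. For a general neural encoder, the minimization in \eqref{eq:width} may be expensive, and we make no claim about its running time. We have not evaluated the estimators numerically.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science} 32.
\item Bansal, N. (2010). Constructive algorithms for discrepancy minimization. \emph{FOCS}.
\item Bellow, A. and Jones, R. (1996). A Banach principle for $L^\infty$. \emph{Advances in Mathematics} 120.
\item Cardoso, G., Samsonov, S., Thin, A., Moulines, E. and Olsson, J. (2022). BR-SNIS: bias reduced self-normalized importance sampling. arXiv:2207.06364.
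\item Carrell, A., Gong, A., Shetty, A., Dwivedi, R. and Mackey, L. (2025). Low-rank thinning. \emph{ICML}.
\item Chao, M. (1982). A general purpose unequal probability sampling plan. \emph{Biometrika} 69.
\item Chaudhuri, S., Motwani, R. and Narasayya, V. (1999). On random sampling over joins. \emph{SIGMOD}.
\item Cohen, E., Cormode, G. and Duffield, N. (2011). Structure-aware sampling: flexible and accurate summarization. arXiv:1102.5146.
\item Cohen, E., Duffield, N., Kaplan, H., Lund, C. and Thorup, M. (2011). Efficient stream sampling for variance-optimal estimation of subset sums. \emph{SIAM Journal on Computing} 40.
\item Dai, C., Heng, J., Jacob, P. and Whiteley, N. (2022). An invitation to sequential Monte Carlo samplers. \emph{JASA} 117.
\item Deligiannidis, G., Jacob, P., Khribch, E. and Wang, G. (2024). On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.
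\item Del Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.
\item Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. \emph{Biometrika} 85.
\item Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91.
\item Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. \emph{NeurIPS}.
\item Karnin, Z. and Liberty, E. (2019). Discrepancy, coresets, and sketches in machine learning. \emph{COLT}.
\item Koppel, A., Bedi, A., Sadler, B. and Elvira, V. (2021). Nearly consistent finite particle estimates in streaming importance sampling. arXiv:1909.10279.
\item Litterer, C. and Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. \emph{Annals of Applied Probability} 22.
\item McNamara, D., Loper, J. and Regier, J. (2024). Sequential Monte Carlo for inclusive KL minimization in amortized variational inference. \emph{AISTATS}.
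\item Rockafellar, R. and Wets, R. (1998). \emph{Variational Analysis}. Springer.
\item Shin, S., Pang, J. and Jun, K.-S. (2026). Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639.
\item Srinivasan, A. (2001). Distributions on level-sets with applications to approximation algorithms. \emph{FOCS}.
\item Wang, L., Woodruff, D., Xie, S. and Zhou, S. (2026). Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650.
\end{list}}

\appendix

\section{THE MEMORY BARRIER}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $g\in L^p(\pi)$, let $q_\phi$ have density proportional to $(1+e^{2\phi g})^{-1}$ with respect to $\pi$. Each score is bounded in absolute value by $2|g|$ plus a constant, and $f_0=g-\pi g$. It therefore suffices to derive a contradiction from the assumption that $P_Mg\to\pi g$ almost surely for every $g\in L^p(\pi)$.

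An atomless standard Borel probability space is isomorphic to the unit interval, so we may take $\pi$ uniform on $[0,1]$. By \eqref{eq:proper}, particles of positive input weight almost surely avoid any fixed null set. By independence, such particles from different runs have different locations. A faithful scheme gives no mass to the other particles.

\emph{Step 1: a maximal inequality.}
For $p<\infty$, let $\mathcal B=L^p(\pi)$. For $p=\infty$, let $\mathcal B$ be the set of $[-1,1]$-valued functions with the $L^1$ metric. In both cases $\mathcal B$ is complete, and by assumption it is covered by the sets
\[
\mathcal B_N=\Big\{g\in\mathcal B:\ \PP\Big(\sup_{M\ge N}|P_Mg-\pi g|>\tfrac18\Big)\le\tfrac18\Big\}.
\]
These sets are closed. Indeed, a convergent sequence $g_l\to g$ has a subsequence converging almost everywhere. Along it, $P_Mg_l\to P_Mg$ almost surely for every $M$, and Fatou's lemma applies to the displayed event. By Baire's theorem, some $\mathcal B_N$ contains a closed ball with center $g_0$ and radius $2\eta$, where $0<\eta\le1/8$.

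For $p<\infty$, call $h\ge0$ \emph{small} if $\|h\|_p\le\eta$. Then $g_0$ and $g_0+h$ lie in the ball. For $p=\infty$, call $h$ small if it is an indicator with $\pi h\le\eta$. Then both functions $(1-h)g_0\pm h$ lie in the ball. In either case, subtracting the two functions and using $\pi h\le1/8$ gives
\begin{equation}\label{eq:maximal}
\PP\Big(\sup_{M\ge N}P_Mh\ge\tfrac12\Big)\le\tfrac14\qquad\text{for every small }h.
\end{equation}

\emph{Step 2: many disjoint sets of atoms.}
Fix $j_0$ with $16^{j_0}\ge N$, take $J>j_0$, and put $r=r_{16^J}$. Since the budget is nondecreasing and violates $(\mathrm R_p)$, we can let $J\to\infty$ along a subsequence on which
\begin{equation}\label{eq:subseq}
r=o(\log J)\ \ (p=\infty),\qquad r^{p-1}=o(J)\ \ (1<p<\infty),\qquad \log r=o(J)\ \ (p=1).
\end{equation}
For $j_0<j\le J$, call an atom of $P_{16^j}$ \emph{fresh} if it comes from a run with index greater than $16^{j-1}$. Coincident particles count as one atom. The sets of fresh atoms for different $j$ are disjoint, and each has at most $r$ elements.

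Call $j$ \emph{good} if its fresh atoms have total mass at least $1/2$. By faithfulness and exchangeability of the runs, the remaining mass has expectation $\E[W_{16^{j-1}}/W_{16^j}]=1/16$. Hence $j$ fails to be good with probability at most $1/8$. A second use of Markov's inequality shows that, with probability at least $3/4$, at least $(J-j_0)/2$ indices are good.

\emph{Step 3: random labels.}
Independently of the scheme, give each fresh atom an independent copy of a variable $Y\ge0$, specified below. Say that $j$ \emph{succeeds} if the sum of mass times label over its fresh atoms is at least $1/2$.

For $p=\infty$, let $Y$ be Bernoulli with mean $\eta/2$. A good index succeeds if all its labels equal one. It therefore fails with probability at most $e^{-\tau}$, where $\tau=(\eta/2)^r$.

For $p<\infty$, let $Y$ take values in $\{0\}\cup[1,4r]$, with $\PP(Y\ge t)=\beta/t$ for $1\le t\le4r$. Choose $\beta\in(0,1)$ so that
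\[
\E Y^p=\beta\Big(1+p\int_1^{4r}t^{p-2}\,dt\Big)=\eta^p/2 .
\]
For a good index, the fresh atoms of mass at least $1/(4r)$ carry total mass at least $1/4$. Such an atom, of mass $\alpha$, satisfies $\alpha Y\ge1$ with probability $\beta\alpha$. The index therefore fails with probability at most $e^{-\tau}$, where $\tau=\beta/4$. This $\tau$ has order $r^{1-p}$ for $p>1$ and order $1/\log(4r)$ for $p=1$.

In every case, \eqref{eq:subseq} gives $J\tau\to\infty$. Given the scheme, different indices use independent labels. We may thus fix $J$ so that some index succeeds with probability at least $2/3$.

\emph{Step 4: from labels to a function.}
Divide $[0,1]$ into $n$ equal intervals, and let $h_n$ take an independent copy of $Y$ on each, independently of the scheme. As $n\to\infty$, the law of large numbers shows that $h_n$ is small with probability tending to one. The finitely many fresh atoms also lie in distinct intervals with probability tending to one. When they do, their values under $h_n$ are distributed as the labels of Step~3.

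For large $n$, then, with probability above $1/2$ the function $h_n$ is small and $\sup_{M\ge N}P_Mh_n\ge1/2$. By Fubini's theorem, some deterministic small $h$ violates \eqref{eq:maximal}.
\end{proof}

\section{PROPERTIES OF THE SUBROUTINE}\label{app:sub}

Fix $M$, condition on $\cR$, and consider the particles of the first $M$ runs. Assign weight $a_i=b_i$ to a particle that has not yet arrived, and weight zero to a deleted one. Indexed by moves, these weights are nonnegative martingales with constant sum $W_M$. The number of moves through iteration $M$ is bounded, so the final weights have conditional means $b_i$. Algorithm~1 is therefore faithful for any choice of moves.

\begin{lemma}\label{lem:energy}
Let $0\le L<M$, and let $\bar c$ be an $\cR$-measurable upper bound on $c_{L+1},\dots,c_M$. The moves made in these iterations satisfy $\E[\sum|\Delta|^2\mid\cR]\le\bar c\,W_M$.
\end{lemma}

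\begin{proof}
Condition also on the weights after iteration $L$. A weight above $\bar c$ does not move. Any other weight stays in $[0,\bar c]$, so its final variance is at most $\bar c$ times its initial value. Sum over the particles and use orthogonality of martingale increments.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\bar c\ge\max_{m\le M}c_m$ be $\cR$-measurable, and put $\psi(u)=e^u-1-u$. For the moves of $\est d$, any measurable $h\ge0$, and any $t,\lambda>0$,
\begin{align}
\PP\Big(\max_{m\le M}A_mh\ge t\,\Big|\,\cR\Big)&\le S_Mh/t,\label{eq:doob}\\
\PP\Big(\max_{m\le M}A_mh\ge S_Mh+t\,\Big|\,\cR\Big)&\le\exp\Big(-\frac{\lambda t-S_M\psi(\lambda h)}{\bar c}\Big).\label{eq:poisson}
\end{align}
\end{lemma}

\begin{proof}
The nonnegative martingale $H=\sum_ia_ih(z_i)$ starts at $S_Mh$ and is at least $A_mh$ at the end of iteration $m$. The maximal inequality gives \eqref{eq:doob}.

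Let $I=\{i:b_i\le\bar c\}$. Weights in $I$ stay in $[0,\bar c]$, and the others never move. Put
\[
u_i=\frac{e^{\lambda h(z_i)}-1}{\bar c}\ge0,\qquad Q=\prod_{i\in I}(1+a_iu_i).
\]
A move adds a centered variable $\xi$ to some $a_i$ and subtracts it from some $a_l$. The expected change in the product of their two factors is $-u_iu_l\E\xi^2\le0$. Hence $Q$ is a nonnegative supermartingale, with initial value at most $\exp(\sum_Ib_iu_i)$.

By convexity, $1+a_iu_i\ge\exp(\lambda a_ih(z_i)/\bar c)$. Thus $H\ge S_Mh+t$ implies
\[
Q\ge\exp\Big(\frac{\lambda}{\bar c}\Big[t+\sum_{i\in I}b_ih(z_i)\Big]\Big).
\]
The maximal inequality for $Q$, together with $\psi\ge0$, gives \eqref{eq:poisson}.
\end{proof}

\section{ASYMPTOTIC ANALYSIS}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Faithfulness of $\est d$ was shown in Appendix~\ref{app:sub}. For $\est e$, let $a_{m,i}$ be $W_m$ times the fraction of slots holding particle $i$ after run $m$. Given $\cR$, this weight has mean $b_i$ when the particle arrives. Afterwards it is a nonnegative martingale, because a slot survives run $m$ with probability $W_{m-1}/W_m$. So $\est e$ is faithful too. For bounded scores, both estimators have expectation $\E\est a$, which tends to $\mu(\phi)$ by bounded convergence.

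To prove (i), it suffices to treat a scalar function $g\in L^p(\pi)$.

\medskip\noindent\textbf{Reduction for $p>1$.}
For $j\ge2$, put $R_j=\log j$ if $p=\infty$, and $R_j=j^{1/(p-1)}$ otherwise. The functions $m/\log\log m$ and $m/(\log m)^{1/(p-1)}$ are eventually increasing and unbounded. By $(\mathrm R_p)$ and $W_m/m\to C$, there is therefore an almost surely finite, positive, $\cR$-measurable $B$ with $\max_{m\le2^j}c_m\le B2^j/R_j$ for all $j\ge2$. Inequality \eqref{eq:poisson} becomes
\begin{equation}\label{eq:dyadic}
\PP\Big(\max_{m\le2^j}A_mh\ge S_{2^j}h+\varepsilon2^j\,\Big|\,\cR\Big)
\le\exp\Big(-\frac{R_j}{B}\big[\lambda\varepsilon-2^{-j}S_{2^j}\psi(\lambda h)\big]\Big).
\end{equation}

Let $g_k$ be the conditional expectation of $g$ under $\pi$ given $\mathcal P_k$, set to zero on null cells, and let $h_k=|g-g_k|$. Martingale convergence gives $\pi h_k\to0$. Once $\lfloor r_m/2\rfloor\ge k$, every move preserves the mass of each cell of $\mathcal P_k$. Hence $A_mg_k-S_mg_k$ is eventually constant in $m$, and
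\begin{equation}\label{eq:reduce}
\limsup_m\frac{|A_mg-S_mg|}{m}\le\limsup_m\frac{A_mh_k+S_mh_k}{m}.
\end{equation}

Fix $\varepsilon>0$. We show that, for almost every realization of the runs and all sufficiently large $k$, with conditional probability one,
\begin{equation}\label{eq:goal}
\max_{m\le2^j}A_mh_k\le S_{2^j}h_k+2\varepsilon2^j\qquad\text{for all large }j.
\end{equation}
Taking $2^{j-1}<m\le2^j$ then bounds \eqref{eq:reduce} by $3C\pi h_k+4\varepsilon$. Letting $k\to\infty$, and then $\varepsilon\to0$ along a sequence, proves that $A_mg/W_m\to\pi g$. The arguments below use only countably many almost sure properties of the runs, so their constants may depend on the realization.

\medskip\noindent\textbf{The case $p=\infty$.}
Choose an integer $\lambda\ge3B/\varepsilon$. The $h_k$ are uniformly essentially bounded and tend to zero in $L^1$, so $C\pi\psi(\lambda h_k)<B$ for large $k$. For such $k$ and $h=h_k$, the strong law makes the bracket in \eqref{eq:dyadic} at least $2B$ for large $j$. The probability is then at most $j^{-2}$, and Borel--Cantelli gives \eqref{eq:goal}.

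\medskip\noindent\textbf{The case $1<p<\infty$.}
Fix any $k$ and write $h=h_k\in L^p(\pi)$. Put $\rho=\min(p,2)$ and $\theta=2B(p-1)/\varepsilon$, and choose a rational $\delta>0$ with $\theta\delta<\rho-1$. Split $h$ into
\[
h'_j=h\mathbf 1\{h\le\delta R_j\},\qquad h''_j=h\mathbf 1\{h>\delta R_j\}.
\]
Apply \eqref{eq:dyadic} to $h'_j$ with $\lambda=\theta(\log R_j)/R_j$, so that $R_j\lambda\varepsilon/B=2\log j$. Since $\psi(u)\le u^\rho e^u$ for $u\ge0$,
\[
R_j\,2^{-j}S_{2^j}\psi(\lambda h'_j)\le(\theta\log R_j)^\rho\,R_j^{1-\rho+\theta\delta}\;2^{-j}S_{2^j}(h^\rho)\longrightarrow0 .
\]
The probability in \eqref{eq:dyadic} is therefore $O(j^{-2})$.

For the other part, \eqref{eq:proper} gives
\[
\E\sum_j2^{-j}S_{2^j}h''_j=C\,\pi\big(h\cdot\#\{j:\delta R_j<h\}\big)\le C\delta^{1-p}\pi(h^p)<\infty
\]
for each rational $\delta>0$. By \eqref{eq:doob}, the conditional probabilities of the events $\max_{m\le2^j}A_mh''_j\ge\varepsilon2^j$ are almost surely summable. Applying Borel--Cantelli to both parts proves \eqref{eq:goal}.

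\medskip\noindent\textbf{The case $p=1$.}
Here $s_m/m^\gamma$ is bounded above and away from zero, and almost surely so is $W_m/m$. Call a particle $i$ from run $m$ \emph{oversized} if $|g(z_i)|>m^\gamma$. Put $y_i=0$ for oversized particles and $y_i=g(z_i)$ for the others.

Given $\cR$, the expected number of times an oversized particle is drawn into a slot is $\sum_ms_m\Gamma_m(|g|>m^\gamma)/W_m$. This is almost surely finite, because
\[
\E\sum_mm^{\gamma-1}\Gamma_m(|g|>m^\gamma)\le C\pi|g|/\gamma .
\]
Only finitely many oversized particles are therefore ever stored. Their weights are nonnegative martingales and hence almost surely bounded. It follows that $\sum_ia_{M,i}(g(z_i)-y_i)=O(1)$ almost surely.

Next let $N_M=\sum_i(a_{M,i}-b_i)y_i$, summed over the first $M$ runs. This is a martingale given $\cR$. Let $V_m=\sum_ib_iy_i^2$, summed over run $m$. Given $\cR$ and the past, the slots are updated independently. The new value of a slot that holds $y$ has variance at most its mean squared change, which is at most $2(V_m+\hat C_my^2)/W_m$. By faithfulness at time $m-1$, for $m\ge2$,
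\[
\E[(N_m-N_{m-1})^2\mid\cR]\le\frac{2W_m}{s_m}\Big(V_m+\hat C_m\frac{V_1+\dots+V_{m-1}}{W_{m-1}}\Big).
\]
After division by $m^2$, these terms are bounded by a finite $\cR$-measurable constant times $m^{-1-\gamma}U_m$, where $U_m=V_m+\hat C_m(V_1+\dots+V_{m-1})/m$. Independence of the runs and \eqref{eq:proper} give
\[
\sum_mm^{-1-\gamma}\E U_m\le(C+C^2)\,\pi\Big(g^2\sum_{m:\,m^\gamma\ge|g|}m^{-1-\gamma}\Big)<\infty,
\]
because the inner sum is $O(1/\max(1,|g|))$. Thus $\sum_m(N_m-N_{m-1})/m$ converges almost surely, and Kronecker's lemma gives $N_M/M\to0$.

Finally, for each integer $t$, the oversized particles contribute at most $O(1)+S_M(|g|\mathbf 1\{|g|>t\})$ to $S_M|g|$. Letting $M\to\infty$ and then $t\to\infty$ shows that $M^{-1}\sum_ib_iy_i\to C\pi g$. Combining these estimates gives $W_M^{-1}\sum_ia_{M,i}g(z_i)\to\pi g$. This completes (i).

\medskip\noindent\textbf{Uniform convergence.}
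Write $\hat\nabla(\phi)=P_Mf_\phi$, and set
\[
\omega_{\phi,t}(z)=\sup\{|f_{\phi'}(z)-f_\phi(z)|:\phi'\in\Phi_0,\ |\phi'-\phi|<t\}.
\]
This function is measurable by continuity and lies in $L^p(\pi)$. Dominated convergence gives $\pi\omega_{\phi,t}\to0$ as $t\to0$. Cover $\Phi_0$ by finitely many such balls with $\pi\omega_{\phi,t}\le\varepsilon$. Since $P_M$ is a probability measure, on each ball
\[
|P_Mf_{\phi'}-\pi f_{\phi'}|\le|P_Mf_\phi-\pi f_\phi|+P_M\omega_{\phi,t}+\pi\omega_{\phi,t}.
\]
The scalar result bounds the limit superior of the right side by $2\varepsilon$, which proves (ii). The final equivalence follows from (i) and Proposition~\ref{prop:lower}.
\end{proof}

\section{A KNOWN ENCODER FAMILY}\label{app:known}

By continuity, the supremum over $\phi$ in \eqref{eq:width} can be restricted to a countable dense set. The objective is then a countable supremum of functions that are measurable in $\mathbf z$ and continuous in $\Sigma$. It has a minimizer on the compact set $\mathcal C_n$, and the minimizer can be chosen measurably (Rockafellar and Wets, 1998, Theorem 14.37).

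\begin{proof}[Proof of Proposition~\ref{prop:known}]
Each $v_l$ is orthogonal to $\mathbf 1$. Given $l$, the increment $\Delta$ has mean zero and second moment $t_l^+t_l^-v_lv_l^\top$, and it reaches the boundary of the box. It is therefore a move, and faithfulness follows from Appendix~\ref{app:sub}.

Averaging over $l$ gives $\E\Delta\Delta^\top=\kappa\Sigma$, where $\kappa=\E|\Delta|^2$ and expectations are conditional on $\cR$ and the earlier moves. In iteration $m$, for every $\phi$,
\[
\E\Big|\sum_i\Delta_if_\phi(z_i)\Big|^2=\kappa\tr(\Sigma G_\phi)\le\Lambda_{\lceil r_m/2\rceil+1}\,\E|\Delta|^2 .
\]
Let $X_m=(A_m-S_m)f_\phi$ and $X_0=0$. This is a martingale given $\cR$, and $\est\star-\est a=X_M/W_M$. Lemma~\ref{lem:energy} with $\bar c=2W_M/r_{L+1}$ yields
\begin{equation}\label{eq:block}
\E[|X_M-X_L|^2\mid\cR]\le\mathcal E(r_{L+1})\,W_M^2 .
\end{equation}

\textbf{(i)} Take $L=0$ in \eqref{eq:block}. The cross term in the mean squared error vanishes by faithfulness.

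\textbf{(ii)} Let $T_j=\max_{2^j<m\le2^{j+1}}|X_m-X_{2^j}|$. Doob's inequality and \eqref{eq:block} give
\[
\E[T_j^2\mid\cR]\le4\,\mathcal E(r_{2^j})\,W_{2^{j+1}}^2 .
\]
Under the summability assumption, $\sum_j4^{-j}T_j^2<\infty$ almost surely. Then $T_j=o(2^j)$, so $|X_M|\le|X_1|+\sum_{2^j<M}T_j=o(M)$. This proves strong consistency.

If $M\mathcal E(r_M)\to0$, the summability assumption holds. Moreover, orthogonality of increments gives, almost surely,
\[
\E[|X_M-X_1|^2\mid\cR]\le\sum_{2^j<M}\mathcal E(r_{2^j})\,W_{2^{j+1}}^2=o(M).
\]
Hence $\sqrt M\,X_M/W_M\to0$ in conditional probability, and therefore in probability.

\textbf{(iii)} Since $\delta<\mathcal E(4r)=\Lambda_{2r+1}/(2r)\le\Lambda_{2r}/(2r)$, there is $\mathbf z\in\mathcal Z^{2r}$ such that
\[
\sup_\phi\tr(\Sigma G_\phi(\mathbf z))>2r\delta\qquad\text{for every }\Sigma\in\mathcal C_{2r}.
\]
Its points are distinct, because a repeated point would make the minimum zero. Take the uniform prior on these points and a constant likelihood. The posterior is then uniform, and all LT-SMC particles lie among these points.

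An estimator of the stated form corresponds to a random vector $\alpha\in\mathbb R^{2r}$ with sum one and at most $r$ nonzero entries. The vector $v=\alpha-\mathbf 1/(2r)$ is orthogonal to $\mathbf 1$, and Cauchy--Schwarz gives
\[
|v|^2=|\alpha|^2-\frac1{2r}\ge\frac1{2r}.
\]
Thus $\Sigma=\E[vv^\top/|v|^2]$ belongs to $\mathcal C_{2r}$, and
\[
\sup_\phi\E|\hat\nabla(\phi)-\mu(\phi)|^2=\sup_\phi\E[v^\top G_\phi v]\ge\frac1{2r}\sup_\phi\tr(\Sigma G_\phi)>\delta .\qedhere
\]
\end{proof}

\end{document}
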